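\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\cA{{\mathcal A}}
\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}
\def\cE{{\mathcal E}}
\def\cC{{\mathcal C}}
\def\ii{\mathrm{i}}
\def\om{\omega}
\def\cd{c_{\rm d}}
\def\cu{c_{\rm u}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stability of the Timoshenko Beam Equation with One Local Kelvin--Voigt Damping: Attainable Decay Rates without Equal Wave Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a clamped Timoshenko beam can be stabilized by a single Kelvin--Voigt damping with a bounded coefficient. When the two wave speeds differ, we prove that a decay rate $e^{-r(t)}$, for data in the domain of the generator, is attained by some coefficient if and only if $r(t)=o(t)$. The coefficient we construct acts on the slower wave. It is continuous, finely laminated, and supported in any prescribed interval. Its roughness is necessary: a compactly supported $\alpha$-H\"older coefficient cannot give a polynomial order above $1/\alpha$, while for $\alpha<1$ every order below $(2+\alpha)/(3\alpha)$ is attained. When the speeds are equal, we characterize exponential stability by the lengths of the gaps in the support of the damping, for a class of coefficients containing the piecewise monotone Lipschitz functions.
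\end{abstract}

\section{Introduction}

This paper concerns the clamped Timoshenko beam
\begin{equation}\label{system}
\left\{\begin{array}{ll}
\rho_1w_{tt}-[\kappa_1(w'+\phi)+D_1(w'+\phi)_t]'=0&\mbox{in }(-1,1)\times\mathbb R^+,\\[1mm]
\rho_2\phi_{tt}-(\kappa_2\phi'+D_2\phi_t')'+\kappa_1(w'+\phi)+D_1(w'+\phi)_t=0&\mbox{in }(-1,1)\times\mathbb R^+,\\[1mm]
w(\pm1,t)=\phi(\pm1,t)=0&\mbox{in }\mathbb R^+,\\[1mm]
(w,\phi,w_t,\phi_t)|_{t=0}=U_0&\mbox{in }(-1,1),
\end{array}\right.
\end{equation}
where $\rho_i,\kappa_i$ are positive constants. There is only one damping: for some $k\in\{1,2\}$,
\begin{equation}\label{H1}
D_{3-k}=0,\qquad D:=D_k\in L^\infty(-1,1),\qquad D\ge0.\tag{H1}
\end{equation}
The shear and bending waves have speeds $c_i=\sqrt{\kappa_i/\rho_i}$, $i=1,2$. We write $\cd=c_k$ for the speed of the damped wave and $\cu=c_{3-k}$ for that of the undamped wave. The energy
\[
E(t)=\frac12\int_{-1}^1\big(\kappa_1|w'+\phi|^2+\kappa_2|\phi'|^2+\rho_1|w_t|^2+\rho_2|\phi_t|^2\big)dx
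\]
satisfies
\[
E'(t)=-\int_{-1}^1\big(D_1|w_t'+\phi_t|^2+D_2|\phi_t'|^2\big)dx.
\]
All decay rates below refer to $E^{1/2}$.

Stabilization of the Timoshenko beam by one damping has been organized around the condition $c_1=c_2$ since the work of Soufyane \cite{Sou}. With one frictional damping, equal speeds give exponential decay, whereas different speeds rule it out and lead to polynomial estimates (see \cite{Ala,Ala2,WY}). This is a serious restriction, because $c_1<c_2$ for the usual materials.

When both equations carry a local Kelvin--Voigt damping, the known rates improve with the smoothness of the coefficients and become exponential for suitable regular ones \cite{LZ,TZ,ZLZ}. The string behaves in the same way \cite{HLZ}. With only one Kelvin--Voigt damping, the results known to us all give the rate $t^{-1/2}$. Malacarne and Mu\~noz Rivera \cite{MR} proved it, with optimality, for a global damping. Ghader and Wehbe \cite{GW} obtained it for a local damping with a jump. Recently, R.~Liu and Q.~Zhang \cite{RLZ} proved it for \eqref{system} with a coefficient behaving like $x_+^\alpha$, $0\le\alpha<1$. They asked whether the rate is optimal and what happens for $\alpha\ge1$. These questions lead to a more basic one: how much decay can one Kelvin--Voigt damping produce if its coefficient may be chosen freely?

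We answer this question. If $c_1\ne c_2$, the attainable rates are exactly the subexponential ones. For instance, a beam with $c_1<c_2$ has a continuous shear damping, supported in an arbitrarily short interval, under which all classical solutions decay at least like $e^{-t/\log(2+t)}$. Smoothness is an obstacle here, since a compactly supported Lipschitz coefficient never gives a polynomial order above $1$. If $c_1=c_2$, two smooth patches of damping can give exponential stability, although one smooth patch cannot.

The mechanism for different speeds is the following. At high frequency a Kelvin--Voigt material is almost rigid. A fine laminate containing a fraction $\theta$ of it therefore carries the damped wave at the speed $\cd/\sqrt{1-\theta}$, with an attenuation resembling friction. If $\cd<\cu$, the choice
\begin{equation}\label{theta}
\theta=1-\cd^2/\cu^2
\end{equation}
restores the equality of the speeds. A given laminate does this only in a bounded range of frequencies, so we use a sequence of finer and finer laminates accumulating at a point. We must also control the waves trapped between the layers of the coarser ones.

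Several ingredients have precedents. That a dissipative mechanism can modify the equal speed condition is known for beams with second sound \cite{SAR}, where the new condition is again a relation between material constants. Oscillating blocks accumulating at a point were used by Castro and Zuazua \cite{CZ} to destroy observability. Waurick \cite{Wau} obtained stability in the homogenization limit of a hyperbolic--parabolic mixture, and our correctors are the classical ones \cite{BLP}. The passage from resolvent growth to eigenvalues is in the spirit of \cite{TaZ}. A resonance between $\sqrt{\kappa_1/\kappa_2}$ and the length of the elastic part appears, for other boundary conditions, in the eigenvalue expansions of \cite{GW}.

Section 2 states the results, Section 3 contains the proofs, and Section 4 gives a summary and some open questions. The letters $C,c$ denote positive constants, and $\|\cdot\|$ is the norm of $L^2(-1,1)$ or an operator norm.

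\section{Main Results and Preliminaries}

Let $\cH=H^1_0(-1,1)^2\times L^2(-1,1)^2$, with
\[
\|(w,\phi,v,\psi)\|_\cH^2=\kappa_1\|w'+\phi\|^2+\kappa_2\|\phi'\|^2+\rho_1\|v\|^2+\rho_2\|\psi\|^2 .
\]
Put $T=\kappa_1(w'+\phi)+D_1(v'+\psi)$ and $R=\kappa_2\phi'+D_2\psi'$, and define
\begin{gather*}
\cA(w,\phi,v,\psi)=\big(v,\ \psi,\ \rho_1^{-1}T',\ \rho_2^{-1}(R'-T)\big),\\
D(\cA)=\{(w,\phi,v,\psi)\in\cH:\ v,\psi\in H_0^1(-1,1),\ T,R\in H^1(-1,1)\}.
\end{gather*}
Then \eqref{system} reads $U_t=\cA U$. The operator $\cA$ is dissipative, and $0\in\rho(\cA)$ by the Lax--Milgram lemma. Hence it generates a contraction semigroup. We denote its spectrum by $\spec\cA$. Since $\cA$ is real, it suffices to estimate its resolvent at $\ii\om$ with $\om>0$.

We use the following criteria.

\begin{lemma}\label{abstract}
Let $A$ generate a bounded $C_0$-semigroup on a Hilbert space, with $\ii\mathbb R\subset\rho(A)$. Set $N(\om)=\sup_{|\xi|\le\om}\|(\ii\xi-A)^{-1}\|$.
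\begin{enumerate}
\item[(i)] {\rm(\cite{Hua,Pru})} The semigroup is exponentially stable if and only if $N$ is bounded.
\item[(ii)] {\rm(\cite{BT})} It is polynomially stable of order $s>0$, that is, $\|e^{tA}A^{-1}\|=O(t^{-s})$, if and only if $N(\om)=O(\om^{1/s})$.
\item[(iii)] {\rm(\cite{BD})} Let $N_{\log}(\om)=N(\om)[\log(1+N(\om))+\log(1+\om)]$. Then $\|e^{tA}A^{-1}\|\le C/N_{\log}^{-1}(t/C)$ for some $C$ and all large $t$.
\end{enumerate}
\end{lemma}

Given a continuous function $r:[0,\infty)\to[0,\infty)$, consider the estimate
\begin{equation}\label{decay}
\|e^{t\cA}U_0\|_\cH\le Ce^{-r(t)}\|U_0\|_{D(\cA)},\qquad t\ge0,\quad U_0\in D(\cA).
\end{equation}
Fix any nonempty open interval $I_0\subset(-1,1)$. Assumption \eqref{H1} is in force throughout. Our main result is the following.

\begin{theorem}\label{main}
Suppose that $c_1\ne c_2$.
\begin{enumerate}
\item[(i)] Let $\cd<\cu$. If $r(t)=o(t)$ as $t\to\infty$, there is a continuous $D\ge0$ with compact support in $I_0$ for which \eqref{decay} holds. Also, for every nondecreasing unbounded $M:[0,\infty)\to[1,\infty)$ there is such a $D$ with
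\[
\|(\ii\om-\cA)^{-1}\|\le CM(|\om|),\qquad\om\in\mathbb R.
\]
\item[(ii)] For either choice of $k$ and every $D$, one has $\sup\{\re\lambda:\lambda\in\spec\cA\}=0$, and \eqref{decay} can hold only if $r(t)=o(t)$.
\item[(iii)] Let $\cd>\cu$. For every $D$ there is $s\in(0,1)$ such that \eqref{decay} fails with $r(t)=t^s$.
\end{enumerate}
\end{theorem}

Part (iii) shows that in (i) the damping has to act on the slower wave. The next theorem shows that it also has to be rough.

\begin{theorem}\label{holder}
Suppose that $c_1\ne c_2$.
\begin{enumerate}
\item[(i)] Let $\cd<\cu$, $0<\alpha<1$ and $0<s<\frac{2+\alpha}{3\alpha}$. There is a nonnegative $D\in C^{0,\alpha}[-1,1]$ with compact support in $I_0$ for which $e^{t\cA}$ is polynomially stable of order $s$.
\item[(ii)] Let $0<\alpha\le1$, and let $D\in C^{0,\alpha}[-1,1]$ have compact support in $(-1,1)$. For either choice of $k$, $e^{t\cA}$ is not polynomially stable of any order $s>1/\alpha$.
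\end{enumerate}
\end{theorem}

For equal speeds we consider absolutely continuous $D\not\equiv0$ such that, for some $K$,
\begin{equation}\label{H2}
\Big(\int_J|D'|\,dx\Big)^2\le K\int_JD\,dx\qquad\mbox{for every interval }J\subset[-1,1].\tag{H2}
\end{equation}
A \emph{gap} is a nonempty open interval that is disjoint from $\supp D$ and has both endpoints in $\supp D$.

\begin{theorem}\label{equal}
Suppose that $c_1=c_2$ and that $D\not\equiv0$ satisfies \eqref{H2}. For either choice of $k$, $e^{t\cA}$ is exponentially stable if and only if there is a gap whose length is not an integer multiple of $2\pi\sqrt{\kappa_2/\kappa_1}$.
\end{theorem}

\begin{remark}\rm
Condition \eqref{H2} holds if $|D'|^2\le CD$, and hence for all nonnegative $D\in C_c^2(-1,1)$. It also holds if $D$ is Lipschitz with finitely many intervals of monotonicity, since $(\int_J|D'|)^2\le2\int_JD|D'|$ when $D$ is monotone on $J$. In particular, by Theorems \ref{main}(ii) and \ref{equal}, the coefficients $x_+^\alpha$ with $\alpha\ge1$ never give exponential stability.
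\end{remark}

\section{Stability Analysis}

We first rewrite the resolvent equation. Let $\lambda\in\mathbb C\setminus(-\infty,0]$ and $m^{(i)}=(1+\lambda D_i/\kappa_i)^{-1}$. The equation $(\lambda-\cA)U=F$ is equivalent to $w=(v+F_1)/\lambda$, $\phi=(\psi+F_2)/\lambda$ and
\begin{align*}
v'&=m^{(1)}(\lambda T/\kappa_1-F_1'-F_2)-\psi,& T'&=\rho_1(\lambda v-F_3),\\
\psi'&=m^{(2)}(\lambda R/\kappa_2-F_2'),& R'&=\rho_2(\lambda\psi-F_4)+T,
\end{align*}
with $v(\pm1)=\psi(\pm1)=0$. The strains are then
\begin{equation}\label{strain}
w'+\phi=\frac{m^{(1)}T}{\kappa_1}+\frac{1-m^{(1)}}\lambda(F_1'+F_2),\qquad
\phi'=\frac{m^{(2)}R}{\kappa_2}+\frac{1-m^{(2)}}\lambda F_2'.
\end{equation}
With $z_i=(\rho_i\kappa_i)^{1/4}$, put $X_1=(z_1v,T/z_1)$ and $X_2=(z_2\psi,R/z_2)$. Write $X=(u,p)=X_k$ for the damped pair, $Z=(y,q)=X_{3-k}$ for the other pair, and $Y=(u,p,y,q)$. Set
\begin{gather*}
b=D/\kappa_k,\qquad m=m_\lambda=(1+\lambda b)^{-1},\qquad\sigma=1/\cd,\qquad\tau=1/\cu,\\
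\beta=z_1/z_2,\qquad\beta_k=\beta,\qquad\beta_{3-k}=0.
\end{gather*}
For both values of $k$ the system becomes
\begin{equation}\label{L}
\begin{aligned}
u'&=\lambda\sigma mp-\beta_1y+g_1,&\qquad p'&=\lambda\sigma u+\beta_2q+g_2,\\
y'&=\lambda\tau q-\beta_2u+g_3,& q'&=\lambda\tau y+\beta_1p+g_4 .
\end{aligned}
\end{equation}
We write it as $L_\lambda Y=G=(g_1,\dots,g_4)$, where $Y$ belongs to
\[
V=\{Y\in H^1(-1,1)^4:\ u(\pm1)=y(\pm1)=0\}.
\]

We record some consequences of \eqref{L}. Integrating $(u\bar p+y\bar q)'$ gives
\[
\Big|\int_{-1}^1\big[\lambda(\sigma m|p|^2+\tau|q|^2)+\bar\lambda(\sigma|u|^2+\tau|y|^2)\big]dx\Big|\le\|G\|\|Y\|.
\]
Since $\lambda m=(\lambda+|\lambda|^2b)|m|^2$, the imaginary part yields
\begin{equation}\label{virial}
|\im\lambda|\,\big|\sigma\|mp\|^2+\tau\|q\|^2-\sigma\|u\|^2-\tau\|y\|^2\big|\le\|G\|\|Y\|.
\end{equation}
For $\tilde Y\in V$, integrating $(u\tilde p-p\tilde u+y\tilde q-q\tilde y)'$ gives
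\begin{equation}\label{recip}
[L_\lambda Y,\tilde Y]=[L_\lambda\tilde Y,Y],\qquad
[G,\tilde Y]:=\int_{-1}^1(g_1\tilde p-g_2\tilde u+g_3\tilde q-g_4\tilde y)\,dx .
\end{equation}

From now on $\lambda=\ii\om$ with $\om>0$, unless stated otherwise. Put
\[
\gamma=\om^2b|m|^2,\qquad\delta=\|\gamma^{1/2}p\|,\qquad\delta_J=\|\gamma^{1/2}p\|_{L^2(J)}.
\]
The real part of the same integral and the definition of $m$ give
\begin{equation}\label{diss}
\sigma\delta^2\le\|G\|\|Y\|,\qquad|1-m|^2=1-|m|^2=b\gamma,\qquad\frac1\gamma=b+\frac1{\om^2b}\ \mbox{ where }b>0.
\end{equation}
Let $f=(f_1,f_2)=(g_1-\beta_1y,\,g_2+\beta_2q)$, so that $|f|\le\beta|Z|+|G|$, and let $\mathsf S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By Duhamel's formula,
\begin{align}
|X(x)-e^{\ii\om\sigma(x-x_0)\mathsf S}X(x_0)|&\le\Big|\int_{x_0}^x(\sigma\om|1-m||p|+|f|)\Big|,\label{duX}\\
|Z(x)-e^{\ii\om\tau(x-x_0)\mathsf S}Z(x_0)|&\le\Big|\int_{x_0}^x(\beta|X|+|G|)\Big|,\label{duZ}
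\end{align}
where the exponentials are unitary. Finally, two integrations by parts give, for $\varphi\in H^2(-1,1)$,
\begin{equation}\label{test}
\int_{-1}^1p\,(\varphi''+\om^2\sigma^2m\varphi)\,dx=p\varphi'\Big|_{-1}^1+\int_{-1}^1(\ii\om\sigma f_1\varphi-f_2\varphi')\,dx .
\end{equation}
When $\ii\om\in\rho(\cA)$ we write $\cN(\om)=1+\|(\ii\om-\cA)^{-1}\|$.

\begin{lemma}\label{red}
\begin{enumerate}
\item[(i)] Let $\lambda\notin(-\infty,0]$. Either $L_\lambda:V\to L^2(-1,1)^4$ is bijective and $\lambda\in\rho(\cA)$, or $L_\lambda$ has a nontrivial kernel and $\lambda$ is an eigenvalue of $\cA$.
\item[(ii)] If $b$ is continuous and $b\not\equiv0$, then $\ii\mathbb R\subset\rho(\cA)$.
\item[(iii)] Let $\om\ge1$ and $\ii\om\in\rho(\cA)$. Then $\cN(\om)\le C(1+\|L_{\ii\om}^{-1}\|_{L^2\to L^2})$, with $C$ independent of $b$. Conversely, if $L_{\ii\om}Y=(0,g_2,0,g_4)$ has norm $1$, then $\|Y\|+\delta^2\le C\cN(\om)$, with $C$ depending on $\|b\|_\infty$.
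\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the Fredholm alternative for four linear ordinary differential equations with bounded coefficients and four boundary conditions.

For (ii), let $L_{\ii\om}Y=0$. By \eqref{diss}, $p=0$ on some interval. On that interval \eqref{L} gives $Y=0$ if $k=1$, and gives $y=0$ with $u,q$ constant if $k=2$. Thus $Y$ equals a constant vector $(u,0,0,q)$ there. This vector solves \eqref{L} on all of $(-1,1)$, so it equals $Y$ everywhere. The boundary condition gives $u=0$, and then $q=0$.

The first claim in (iii) follows from \eqref{strain} and $|m|,|1-m|\le1$. The second corresponds to $F_1=F_2=0$, for which \eqref{strain} gives $\|(u,mp,y,q)\|\le C\cN$. By \eqref{diss}, $\|p\|^2\le\|mp\|^2+C\delta^2$ and $\delta^2\le C\|Y\|$. The claim follows.
\end{proof}

\subsection{The case $\cd<\cu$: laminated coefficients}

Let $\theta=1-\tau^2/\sigma^2\in(0,1)$, as in \eqref{theta}. In the lemmas of this subsection, constants depend only on $\rho_i,\kappa_i$.

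Let $0<h\le d\le\min\{1,a\}$. A \emph{cell with parameters} $(h,d,a)$ is an interval $Q=[x_0,x_0+h]$ on which
\[
b(x)=\min\Big\{d,\ \frac ah\dist\big(x,\mathbb R\setminus(x_0,x_0+\theta h)\big)\Big\}.
\]
We call $(x_0,x_0+\theta h)$ the \emph{layer} of the cell.

Take $I=[x_*-\ell,x_*+2\ell]\subset I_0$, and put $\ell_j=2^{-j}\ell$ and $I_j=[x_*+\ell_j,x_*+2\ell_j]$ for $j\ge1$. We define $b$ as follows.
\begin{itemize}
\item Outside $I$, $b=0$.
\item The intervals $[x_*-\ell,x_*]$ and $[x_*+\ell,x_*+2\ell]$ are cells with parameters $(\ell,\ell,\ell)$. We call them the end cells.
\item Each block $I_j$ is divided into cells with parameters $(h_j,d_j,a_j)$, where $\ell_j/h_j\in\mathbb N$ and $d_j$ decreases to $0$.
\end{itemize}
This function is continuous, so $\ii\mathbb R\subset\rho(\cA)$. With the convention $\max\emptyset=0$, set
\[
\Lambda(\om)=1+\max\{a_i:\om h_i>1\},\qquad
\Gamma_j(\om)=\ell_j^{-3}\Big(\frac1{d_j}+\frac{\log\om}{a_j}+d_j\om^6h_j^4\Big).
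\]
Let $Y\in V$, $G=L_{\ii\om}Y$ and $Z_*=\max_I|Z|$.

\begin{lemma}\label{cell}
Let $Q$ be a cell with parameters $(h,d,a)$. If $\om h\le1$, then
\begin{equation}\label{cell1}
\|p\|_{L^2(Q)}\le C(d+\om^{-2}d^{-1})^{1/2}\delta_Q+Ch\|f\|_{L^2(Q)}.
\end{equation}
If $\om h>1$, then
\begin{align}
\|p\|_{L^2(Q)}&\le Ca^{1/2}\delta_Q+Ch\|f\|_{L^2(Q)},\label{cell2}\\
|X|&\le C(a/h)^{1/2}\delta_Q+C\|f\|_{L^1(Q)}\quad\mbox{at both ends of }Q.\label{cell3}
\end{align}
\end{lemma}

\begin{proof}
We first show that, for intervals $J_0\subset J$ with $\om|J|\le1$ and $|J_0|\ge\theta|J|/2$,
\begin{equation}\label{short}
\max_J\big(|p|+\om|J||u|\big)\le C\big(|J|^{-1/2}\|p\|_{L^2(J_0)}+\|f\|_{L^1(J)}\big).
\end{equation}
Rescale $J$ to $[0,1]$ and put $W=\ii\om\sigma|J|u$. Then $\dot p=W$ and $\dot W=-(\om\sigma|J|)^2mp$, up to source terms whose $L^1(0,1)$ norms are at most $C\|f\|_{L^1(J)}$. Testing the first equation against a bump function in $J_0$ bounds a weighted mean of $W$ by the right side of \eqref{short}. The second equation bounds the oscillation of $W$ on $J_0$ in the same way. Hence $|p|+|W|$ obeys this bound at a point of $J_0$ where $|p|$ is smallest. Gronwall's inequality gives \eqref{short}.

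If $\om h\le1$, take $J=Q$ and let $J_0$ be the middle half of the layer. There $\theta d/4\le b\le d$, so \eqref{cell1} follows from the formula for $1/\gamma$ in \eqref{diss}.

Let $\om h>1$. Let $Q'$ consist of the points of the layer at distance at least $\theta/(4\om)$ from its ends. Since $a/h\ge1$ and $d\ge h>1/\om$, we have $b\ge\theta/(4\om)$ on $Q'$. Hence $1/\gamma\le Cb$ on $Q'$, and $\|p\|_{L^2(Q')}\le Ca^{1/2}\delta_Q$.

Now let $J$ be either of the two subintervals of the layer of length $\theta/(2\om)$ adjacent to its ends, and let $J_0=J\cap Q'$. On $J_0$ we have $1/\gamma\le Cb\le Ca/(h\om)$. So \eqref{short} gives the bound in \eqref{cell3} throughout $J$. By \eqref{duX}, this bound extends to the part of $Q$ outside the layer, where $m=1$. It therefore holds on $Q\setminus Q'$, which proves \eqref{cell2} and \eqref{cell3}.
\end{proof}

\begin{lemma}\label{global}
If $\om\ell>1$, then $\|Y\|\le C(\Lambda^{1/2}\delta+Z_*+\|G\|)$.
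\end{lemma}

\begin{proof}
Let $B=\Lambda^{1/2}\delta+Z_*+\|G\|$. Then $\|f\|_{L^2(I)}\le CB$. Square \eqref{cell1} or \eqref{cell2} and sum over the end cells and the cells of all blocks with $\om^2d_j\ge1$. This bounds the $L^2$ norm of $p$ on their union by $CB$. Also, \eqref{cell3} for the end cells gives $|X|\le CB$ at $x_*$ and at both ends of $I$.

The remaining blocks fill an interval with left end $x_*$, on which $\om|1-m|\le\om^2b\le1$. There $|X|\le CB$, by \eqref{duX} and Gronwall's inequality. Outside $I$ we have $m=1$, so \eqref{duX}, \eqref{duZ} and Gronwall's inequality give $|Y|\le CB$.

Thus $\|p\|+\|Z\|\le CB$. By \eqref{virial}, $\|u\|^2\le CB^2+C\|G\|\|Y\|$, and the lemma follows.
\end{proof}

The next lemma is where the value of $\theta$ is used.

\begin{lemma}\label{match}
Suppose that, for some $j$, $\om d_j\ge1$ and $\varepsilon:=\om h_j+(\om\ell_j)^{-1}\le1$. Then
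\[
Z_*\le C\big(\Gamma_j^{1/2}(\delta+\|G\|)+\varepsilon Z_*+\ell^{1/2}\|Y\|\big).
\]
\end{lemma}

\begin{proof}
Write $(h,d,a)$ for $(h_j,d_j,a_j)$. By \eqref{cell1},
\begin{equation}\label{pj}
\|p\|_{L^2(I_j)}\le Cd^{1/2}\delta+Ch(\ell_j^{1/2}Z_*+\|G\|).
\end{equation}

\emph{Step 1: a test function.} On $I_j$, the indicator function $m_\infty$ of $\{b=0\}$ is $h$-periodic with mean $\tau^2/\sigma^2$. Let $\mu_0=\tau^2/\sigma^2-m_\infty$, and let $\mu_n$ be the periodic primitive of $\mu_{n-1}$ with mean zero. Then $|\mu_n|\le h^n$. For $\xi=\mp\om\tau$ put
\[
\Phi=e^{\ii\xi x}(1+\zeta),\qquad\zeta=\om^2\sigma^2(\mu_2-2\ii\xi\mu_3).
\]
We have $|\zeta|\le C\om^2h^2$, $|\zeta'|\le C\om^2h$, and
\begin{align*}
\Phi''+\om^2\sigma^2m_\infty\Phi&=e^{\ii\xi x}\big[\zeta''+2\ii\xi\zeta'-\om^2\sigma^2\mu_0(1+\zeta)\big]\\
&=e^{\ii\xi x}\om^2\sigma^2(4\xi^2\mu_2-\mu_0\zeta)=O(\om^4h^2).
\end{align*}
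Choose a smooth $\chi\ge0$ supported in the interior of $I_j$, with $\int\chi=1$ and $|\chi^{(n)}|\le C\ell_j^{-1-n}$ for $n\le2$. Then $\varphi=\chi\Phi$ satisfies
\begin{gather}
\om^{-1}|\varphi''+\om^2\sigma^2m\varphi|\le C\ell_j^{-1}\big(\om^3h^2+\ell_j^{-1}+\om|m-m_\infty|\big),\label{res}\\
|\varphi-\chi e^{\ii\xi x}|+\om^{-1}|\varphi'-\ii\xi\chi e^{\ii\xi x}|\le C\varepsilon\ell_j^{-1}.\label{app}
\end{gather}

\emph{Step 2: the error in the layers.} The function $m-m_\infty$ vanishes where $b=0$ and equals $m$ elsewhere. Since $a\ge d\ge1/\om$, the subset $\{0<b<\om^{-3}\}$ of $I_j$ has measure at most $2\ell_j\om^{-2}$. On the subset $\{b\ge\om^{-3}\}$ we use $\om|m|=\gamma^{1/2}b^{-1/2}$ and
\[
\int_{I_j\cap\{b\ge\om^{-3}\}}\frac{dx}b\le\ell_j\Big(\frac1d+\frac{6\log\om}a\Big).
\]
The Cauchy--Schwarz inequality gives
\[
\int_{I_j}\om|m-m_\infty||p|\,dx\le C\ell_j^{1/2}\Big[\|p\|_{L^2(I_j)}+\Big(\frac1d+\frac{\log\om}a\Big)^{1/2}\delta\Big].
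\]
Insert this, \eqref{res} and \eqref{pj} into \eqref{test}. Since $h(\om^3h^2+\ell_j^{-1})\le2\varepsilon$, we obtain
\begin{equation}\label{obs}
\Big|\int_{I_j}\Big(f_1\varphi-\frac{f_2\varphi'}{\ii\om\sigma}\Big)dx\Big|\le C\Gamma_j^{1/2}(\delta+\|G\|)+C\varepsilon Z_* .
\end{equation}

\emph{Step 3: recovering the undamped wave.} By \eqref{duZ}, there are numbers $A_\pm$ with $|A_\pm|\le Z_*$ such that, on $I$,
\begin{equation}\label{free}
Z=A_+e^{\ii\om\tau x}(1,1)+A_-e^{-\ii\om\tau x}(1,-1)+O(\ell^{1/2}\|Y\|+\|G\|).
\end{equation}
Moreover $|\int\chi e^{\pm2\ii\om\tau x}dx|\le C\varepsilon$. By \eqref{app} and the definition of $f$, the integral in \eqref{obs} with $\xi=\mp\om\tau$ is therefore
\[
-(\beta_1-\beta_2\tau/\sigma)A_\pm+O\big(\varepsilon Z_*+\ell^{1/2}\|Y\|+\ell_j^{-1/2}\|G\|\big).
\]
Exactly one of $\beta_1,\beta_2$ is nonzero. Hence \eqref{obs} bounds $A_\pm$, and \eqref{free} completes the proof.
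\end{proof}

\begin{lemma}\label{upper}
There is $\varepsilon_0\in(0,1)$ with the following property. If $\ell\le\varepsilon_0$, $\om h_j+(\om\ell_j)^{-1}\le\varepsilon_0$ and $\om d_j\ge1$, then
\[
\cN(\om)\le C\big(\Lambda(\om)+\Gamma_j(\om)\big).
\]
\end{lemma}

\begin{proof}
Combine Lemmas \ref{global} and \ref{match}. For small $\varepsilon_0$ the terms $\varepsilon Z_*$ and $\ell^{1/2}\|Y\|$ are absorbed, so $\|Y\|^2\le C(\Lambda+\Gamma_j)(\delta^2+\|G\|^2)$. By \eqref{diss}, $\|Y\|\le C(\Lambda+\Gamma_j)\|G\|$. Now apply Lemma \ref{red}(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $M$ be given. Fix $\ell\le\varepsilon_0$ and $x_*$ with $I\subset I_0$. Choose $\Omega_j$ increasing to infinity with
\[
M(\Omega_j)\ge\ell_j^{-4},\qquad\Omega_j\ell_j\ge2/\varepsilon_0 .
\]
Put $d_j=\ell_j$ and $a_j=\log\Omega_{j+1}\ge1$. Then choose $h_j$, with $\ell_j/h_j\in\mathbb N$, so small that
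\[
h_j\le\Omega_{j+1}^{-2},\qquad M(1/h_j)\ge a_j .
\]
For $\Omega_j\le\om\le\Omega_{j+1}$, Lemma \ref{upper} applies and $\Gamma_j(\om)\le3\ell_j^{-4}\le3M(\om)$. If $\om h_i>1$, then $a_i\le M(1/h_i)\le M(\om)$, so $\Lambda(\om)\le2M(\om)$. This proves the resolvent estimate for $\om\ge\Omega_1$. For smaller $\om$ it follows from $\ii\mathbb R\subset\rho(\cA)$.

Now let $r(t)=o(t)$. Replacing $r(t)$ by $1+\sqrt t+\max_{[0,t]}r$, we may assume that $r\ge1$ and that $r$ increases to infinity. The function
\[
M(\om)=1+\min\Big\{\om,\ \inf\big\{\sqrt{t/r(t)}:\ e^{r(t)}\ge\om\big\}\Big\}
\]
is nondecreasing and unbounded. For the corresponding coefficient,
\[
N_{\log}(e^{r(t)})\le C\big(1+\sqrt{t/r(t)}\big)\,r(t)=o(t).
\]
Hence $N_{\log}^{-1}(t/C)\ge e^{r(t)}$ for large $t$, and Lemma \ref{abstract}(iii) gives \eqref{decay}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{holder}(i)]
With $\ell,x_*$ as above and an integer $n\ge2$, take $h_j=2^{-nj}\ell$ and $d_j=a_j=h_j^\alpha$. On each cell $|b(x)-b(x')|\le|x-x'|^\alpha$, and $b$ vanishes at the ends of each cell. Hence $b\in C^{0,\alpha}$. Also $\Lambda\le2$.

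For large $\om$, let $j$ be the least index with $h_j\le\om^{-3/(2+\alpha)}$. Then
\[
h_j\asymp\om^{-3/(2+\alpha)},\qquad\ell_j\asymp\om^{-3/(n(2+\alpha))}.
\]
Thus $\om h_j\to0$, $\om\ell_j\to\infty$, $\om d_j\to\infty$ and $d_j\om^6h_j^4\le1/d_j$. Lemma \ref{upper} gives
\[
\cN(\om)\le C\om^{(3\alpha+9/n)/(2+\alpha)}\log\om .
\]
For large $n$ this is $O(\om^{1/s})$, and Lemma \ref{abstract}(ii) applies.
\end{proof}

\subsection{The case $c_1\ne c_2$: limits on the decay}

Here $b$ is any bounded nonnegative function, and constants may depend on it. If $\cA$ has an imaginary eigenvalue, some classical solution does not decay, and Theorems \ref{main}(ii), (iii) and \ref{holder}(ii) are immediate. By Lemma \ref{red}(i) we may therefore assume that $\ii\mathbb R\subset\rho(\cA)$. Let $\mathcal F=(\pi/\tau)\mathbb N\cap[1,\infty)$.

\begin{lemma}\label{lower}
\begin{enumerate}
\item[(i)] $\cN(\om)\to\infty$ as $\om\to\infty$ in $\mathcal F$.
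\item[(ii)] If $b\in C^{0,\alpha}$, $0<\alpha\le1$, has compact support in $(-1,1)$, then $\cN(\om)\ge c\om^\alpha$ on $\mathcal F$.
\item[(iii)] If $\cd>\cu$, then $\sum_j\cN(\om_j)^{-2}<\infty$ for every sequence in $\mathcal F$ with $\om_{j+1}\ge2\om_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\om\in\mathcal F$ and $L_{\ii\om}Y=(0,0,0,\ii\sin\om\tau x)$. By Lemma \ref{red}(iii), $\|Y\|+\delta^2\le C\cN$. Put
\[
B=\om^{-1}\big(\cN+|p(1)|+|p(-1)|\big).
\]
Since $\|p\|\le C\cN$ and $\|p'\|\le C\om\cN$, we have $B\le C\om^{-1/2}\cN$. If $b$ vanishes near $\pm1$, then \eqref{duX} improves this to $B\le C\om^{-1}\cN$.

Apply \eqref{recip} with $\tilde Y=(0,0,\ii\sin\om\tau x,\cos\om\tau x)$. Then substitute $u=(p'-f_2)/(\ii\om\sigma)$ and integrate by parts. This gives
\[
1=\int_{-1}^1(\ii\beta_1p\sin\om\tau x+\beta_2u\cos\om\tau x)\,dx
=\ii\Big(\beta_1-\frac{\beta_2\tau}\sigma\Big)\int_{-1}^1p\sin\om\tau x\,dx+O(B).
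\]
For $\zeta\in H^2(-1,1)$, we estimate $\int pe^{\pm\ii\om\tau x}dx$ by taking $\varphi=\zeta e^{\pm\ii\om\tau x}$ in \eqref{test}. The result is
\begin{equation}\label{key}
1\le C\int_{-1}^1|p|\,\cE\,dx+C\big(1+\|\zeta\|_\infty+\om^{-1}\|\zeta'\|_\infty\big)B,
\end{equation}
where $C$ does not depend on $\zeta$ and
\[
\cE=\big|\om^{-2}\zeta''+(\sigma^2m-\tau^2)\zeta-1\big|+\om^{-1}|\zeta'| .
\]
Each part of the lemma comes from a choice of $\zeta$.

(i) As $\om\to\infty$, $m$ tends in $L^2$ to the indicator function $m_\infty$ of $\{b=0\}$. For a fixed smooth $\zeta$, \eqref{key} gives
\[
\limsup\cN(\om)^{-1}\le C\|(\sigma^2m_\infty-\tau^2)\zeta-1\|.
\]
Since $\sigma\ne\tau$, the function $(\sigma^2m_\infty-\tau^2)^{-1}$ is bounded. Approximating it by $\zeta$ in $L^2$ makes the right side arbitrarily small.

(ii) Extend $b$ by zero. Take $\eta=C_1\om^{-\alpha}$, with a fixed $C_1\ge1$ such that $|b(x)-b(x')|\le\eta$ for $|x-x'|\le1/\om$. Let $\chi$ be the convolution of the indicator function of $\{b\ge2\eta\}$ with a standard mollifier of radius $1/\om$. Set
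\[
\zeta=\frac{1-\chi}{\sigma^2-\tau^2}-\frac\chi{\tau^2}.
\]
Where $b<\eta$, we have $\chi=0$ and $\cE\le C|1-m|$. Where $b>3\eta$, we have $\chi=1$ and $\cE\le C|m|$. Elsewhere $\cE\le C$. By \eqref{diss} and $\om\eta\ge1$, the bound $\cE^2\le C\eta\gamma$ holds in all three regions. So \eqref{key} gives $1\le C(\eta\cN)^{1/2}+C\cN/\om$, which proves (ii).

(iii) Now $\sigma<\tau$. Extend $m$ by zero to $\mathbb R$. Let $\cC_\om$ be convolution with $\frac\om2e^{-\om|x|}$, and put $n_1=\cC_\om m$ and $n_2=\cC_\om n_1$. Then
\[
|n_i|\le1,\qquad|n_i'|\le\om,\qquad\om^{-2}n_1''=n_1-m,\qquad\om^{-2}n_2''=n_2-n_1 .
\]
Take
\[
\zeta=\frac{1+\sigma^2(n_1-n_2)}{\sigma^2n_2-\tau^2},\qquad\cE_0=|n_1-n_2|+\om^{-1}(|n_1'|+|n_2'|)\le4 .
\]
The denominator has modulus at least $\tau^2-\sigma^2$. Hence $|\zeta|\le C$ and $|\zeta'|\le C\om\cE_0$, while
\[
\om^{-2}\zeta''=\frac{\sigma^2(n_1-m)}{\sigma^2n_2-\tau^2}+O(\cE_0),\qquad
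(\sigma^2m-\tau^2)\zeta=\frac{\sigma^2m-\tau^2}{\sigma^2n_2-\tau^2}+O(\cE_0).
\]
It follows that $\cE\le C\cE_0$.

At the Fourier frequency $\om s$, the symbol of $\cC_\om$ is $(1+s^2)^{-1}$. The functions $n_1-n_2$, $n_1'/\om$ and $n_2'/\om$ are obtained from $m$ by multipliers of modulus at most $|s|/(1+s^2)$. For $\om'\ge2\om$, the symbol of $\cC_{\om'}-\cC_\om$ is at least $\frac34s^2/(1+s^2)^2$. Write $m_j$ and $\cE_j$ for $m$ and $\cE$ at $\om=\om_j$, and let $t_j=\langle\cC_{\om_j}m_j,m_j\rangle\in[0,2]$. By Plancherel's theorem and $|m_j|\le1$,
\[
c\|\cE_j\|^2\le\langle(\cC_{\om_{j+1}}-\cC_{\om_j})m_j,m_j\rangle\le t_{j+1}-t_j+2\|m_{j+1}-m_j\|_{L^1}.
\]
The right side has bounded partial sums, because $\int_0^\infty|\partial_\om m_{\ii\om}(x)|\,d\om\le\pi/2$ for each $x$. Finally, \eqref{key} gives $\cN(\om_j)^{-2}\le C(\|\cE_j\|^2+\om_j^{-1})$.
\end{proof}

An unbounded resolvent does not by itself exclude exponential decay of classical solutions. For that we need eigenvalues.

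\begin{lemma}\label{eigen}
There are an integer $n_0\ge1$ and, for all large $j$, numbers $\om_j\in\mathcal F\cap[8^j,3\cdot8^j]$ such that
\[
\cN(\om_j)\le C\varrho_j^{-n_0},\qquad\varrho_j:=\min\{1,\dist(\ii\om_j,\spec\cA)\}.
\]
\end{lemma}

\begin{proof}
Define $P_\lambda Y=-(g_2,g_1,g_4,g_3)$, where $G=L_\lambda Y$. Then $P_\lambda$ is the sum of $\lambda\diag(\sigma,\sigma m_\lambda,\tau,\tau)$ and the skew-adjoint operator
\[
Y\mapsto(-p'+\beta_2q,\ -u'-\beta_1y,\ -q'+\beta_1p,\ -y'-\beta_2u)
\]
with domain $V$. For $\re\lambda\ge1$,
\[
\re(\lambda m_\lambda)\ge\frac{1+|\lambda|^2b}{2(1+|\lambda|^2b^2)}\ge c .
\]
So $P_\lambda$ and $P_\lambda^*$ are uniformly coercive in this half-plane, and there
\begin{equation}\label{coer}
\|P_\lambda^{-1}\|\le C,\qquad\|(P_\lambda^*)^{-1}H\|^2\le C\Theta_H(\lambda),\quad\mbox{where }\Theta_H(\lambda)=\re\langle P_\lambda^{-1}H,H\rangle .
\end{equation}

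\emph{Step 1: choice of a frequency.} Let $H$ run through the orthonormal family $(s_n,0,0,0)$, $(0,0,s_n,0)$, where $s_n=\sin\frac{n\pi(x+1)}2$ and $n\ge1$. Put $\Theta=\sum_H\Theta_H$. For real $\lambda\ge1$ and $Y=P_\lambda^{-1}H$,
\[
\Theta_H=\lambda\int_{-1}^1(\sigma|u|^2+\sigma m|p|^2+\tau|y|^2+\tau|q|^2)\,dx.
\]
Here $0<m\le1$, $u'=\lambda\sigma mp-\beta_1y$ and $y'=\lambda\tau q-\beta_2u$. Since $\Theta_H$ is the real part of the $n$th sine coefficient of $u$ or $y$, we obtain
\[
(\lambda+n^2/\lambda)\Theta_H^2\le\lambda\|(u,y)\|^2+\lambda^{-1}\|(u',y')\|^2\le C\Theta_H .
\]
Thus $\Theta(\lambda)\le C\sum_n\lambda/(\lambda^2+n^2)\le C$ for real $\lambda\ge1$.

Each $\Theta_H$ is bounded, nonnegative and harmonic for $\re\lambda\ge1$. Poisson's formula and monotone convergence give, with $N=8^j$,
\[
\frac1\pi\int_{\mathbb R}\frac N{N^2+\om^2}\,\Theta(1+\ii\om)\,d\om=\Theta(1+N)\le C.
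\]
So there is $\lambda_0=1+\ii\om_*$, with $\om_*\in[N,2N]$, such that $\Theta(\lambda_0)\le C$. Choose $\om_j\in\mathcal F\cap[\om_*,\om_*+\pi/\tau]$. Then $|\ii\om_j-\lambda_0|\le r_0:=1+\pi/\tau$.

\emph{Step 2: reduction to a matrix of fixed size.} For arbitrary $H\in L^2(-1,1)^4$, let $Y=P_{\lambda_0}^{-1}H$. Applying \eqref{coer} to the family of Step 1 shows that the adjoint of the map $H\mapsto(u,y)$ has Hilbert--Schmidt norm at most $C\Theta(\lambda_0)^{1/2}\le C$. Hence, for each $n$, there is an orthogonal projection $\Pi$ of rank $n$ such that $\|(u,y)\|\le Cn^{-1/2}\|H\|$ on $\ker\Pi$. By \eqref{virial} and \eqref{coer},
\begin{equation}\label{small}
\|(u,m_{\lambda_0}p,y,q)\|\le C(n^{-1/2}+N^{-1/2})\|H\|,\qquad H\in\ker\Pi .
\end{equation}
On the disc $|\lambda-\lambda_0|\le4r_0$ we have $|m_\lambda|\le2$ for large $j$, and
\[
P_\lambda-P_{\lambda_0}=(\lambda-\lambda_0)\diag(\sigma,\sigma m_\lambda m_{\lambda_0},\tau,\tau).
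\]
Thus $W(\lambda)=(P_\lambda-P_{\lambda_0})P_{\lambda_0}^{-1}$ is holomorphic and uniformly bounded on this disc. By \eqref{small}, we can fix $n$ so that $\|W(1-\Pi)\|\le1/2$ for all large $j$. With $W_1=(1+W(1-\Pi))^{-1}W$, we have
\[
P_\lambda P_{\lambda_0}^{-1}=(1+W(1-\Pi))(1+W_1\Pi).
\]
Let $\Delta(\lambda)$ be the determinant of $1+\Pi W_1$ on the range of $\Pi$. It is holomorphic, $|\Delta|\le C$, and $\Delta(\lambda_0)=1$. The operator $1+W_1\Pi$ is block triangular. Hence the zeros of $\Delta$ are eigenvalues of $\cA$, and Cramer's rule gives $\|P_\lambda^{-1}\|\le C/|\Delta(\lambda)|$ elsewhere. All constants are independent of $j$.

\emph{Step 3: a lower bound for $\Delta$.} By Jensen's formula, $\Delta$ has at most $n_0$ zeros $\lambda_i$ in $|\lambda-\lambda_0|\le2r_0$, counted with multiplicity, with $n_0$ independent of $j$. The function $\Delta_1=\Delta/\prod_i(\lambda-\lambda_i)$ has no zeros in this disc. It is bounded by $C$, by the maximum principle on the larger disc, and $|\Delta_1(\lambda_0)|\ge(2r_0)^{-n_0}$. Harnack's inequality for $\log(C/|\Delta_1|)$ gives $|\Delta_1(\ii\om_j)|\ge c$. Therefore $|\Delta(\ii\om_j)|\ge c\varrho_j^{n_0}$, and Lemma \ref{red}(iii) completes the proof.
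\end{proof}

\begin{proof}[Proof of Theorems \ref{main}(ii), (iii) and \ref{holder}(ii)]
Lemmas \ref{lower}(i) and \ref{eigen} give $\varrho_j\to0$. So, for large $j$, $\cA$ has an eigenvalue at distance $\varrho_j$ from $\ii\om_j$, and its spectral bound is zero. Applying \eqref{decay} to the corresponding eigenvectors gives
\begin{equation}\label{rj}
r(t)\le\varrho_jt+Cj\qquad\mbox{for all }t\ge0\mbox{ and all large }j.
\end{equation}
Hence $r(t)=o(t)$. This proves Theorem \ref{main}(ii).

If $\cd>\cu$, Lemmas \ref{lower}(iii) and \ref{eigen} give $\sum_j\varrho_j^{2n_0}<\infty$. Hence $\varrho_j\le j^{-1/(2n_0)}$ for infinitely many $j$. For these $j$, take $t=j^{1+1/(2n_0)}$ in \eqref{rj}. We get $r(t)\le Ct^{2n_0/(2n_0+1)}$ along a sequence tending to infinity. So Theorem \ref{main}(iii) holds with any $s\in(\frac{2n_0}{2n_0+1},1)$.

Theorem \ref{holder}(ii) follows from Lemmas \ref{lower}(ii) and \ref{abstract}(ii).
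\end{proof}

\subsection{The case $c_1=c_2$}

Now $\sigma=\tau$ and $\beta=\sqrt{\kappa_1/\kappa_2}$. After changing $K$, the function $b$ satisfies \eqref{H2}. By Lemma \ref{red}(ii), $\ii\mathbb R\subset\rho(\cA)$. Let $\Sigma=\supp b$.

Outside $\Sigma$, the vectors $z^\pm=e^{\mp\ii\om\sigma x}(u\pm p,\ y\pm q)$ satisfy
\begin{equation}\label{rot}
(z^\pm)'=\nu\mathsf Jz^\pm-\frac\beta2e^{\mp2\ii\om\sigma x}\mathsf Sz^\mp+O(|G|),\qquad
\nu=\frac{\beta_1-\beta_2}2,\quad\mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{equation}
At high frequency, crossing a gap thus rotates $z^\pm$ by $\pm\beta/2$ times its length. On $\Sigma$ we use the following estimate.

\begin{lemma}\label{local}
There are numbers $\eta_\om\to0$ such that, for large $\om$ and every $x\in\Sigma$ with $\om b(x)\le1$,
\[
|X(x)|\le C\big(\delta_{J_x}+\|f\|_{L^1(J_x)}\big),\qquad J_x=[x-\eta_\om,x+\eta_\om]\cap[-1,1].
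\]
\end{lemma}

\begin{proof}
Fix $A$ with $2+3\sqrt{KA}\le\sigma A$. Choose $\eta$ so that $J=[x-\eta,x+\eta]\cap[-1,1]$ satisfies $\om^2\int_Jb=A$. For each fixed radius, $\int_Jb$ has a positive minimum over $x\in\Sigma$. Hence $\eta\le\eta_\om\to0$, uniformly in $x$.

By \eqref{H2}, $\om\int_J|b'|\le\sqrt{KA}$. So $\om b\le1+\sqrt{KA}$ and $\om^2b\le C\gamma$ on $J$. An integration by parts gives
\[
\Big|\int_J\om^2b(s)e^{2\ii\om\sigma s}ds\Big|\le\frac{2+3\sqrt{KA}}{2\sigma}\le\frac A2 .
\]
Let $p^0(s)$ be the second component of $e^{\ii\om\sigma(s-x)\mathsf S}X(x)$. It has the form $A_+e^{\ii\om\sigma s}+A_-e^{-\ii\om\sigma s}$, with $2(|A_+|^2+|A_-|^2)=|X(x)|^2$. Therefore
\[
\int_J\om^2b|p^0|^2ds\ge\frac A4|X(x)|^2 .
\]
On the other hand, \eqref{duX} and $|1-m|^2=b\gamma$ give $|p-p^0|\le\sigma A^{1/2}\delta_J+\|f\|_{L^1(J)}$ on $J$. Since $\int_J\om^2b|p|^2\le C\delta_J^2$, the lemma follows.
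\end{proof}

\begin{proof}[Proof of Theorem \ref{equal}]
\emph{Sufficiency.} Let $(x_1,x_2)$ be a gap with $\sin\nu(x_2-x_1)\ne0$. Suppose that $\cN$ is unbounded. By Lemma \ref{red}(iii), there are sequences $\om\to\infty$ and $Y\in V$, whose index we omit, with $\|Y\|=1$ and $\|G\|\to0$. Then $\delta\to0$ and $\|f\|\le C$.

We first show that $X\to0$ in $L^2(\Sigma)$. By Lemma \ref{local}, $X\to0$ uniformly on $\Sigma\cap\{\om b\le1\}$. Where $\om b>1$, we have $1/\gamma\le2b$. Hence $p\to0$ in $L^2(\Sigma)$. Multiply
\[
(u\bar p)'=\ii\om\sigma(m|p|^2-|u|^2)+f_1\bar p+u\bar f_2
\]
by $\chi=\min\{1,\om b\}$ and integrate by parts. This yields
\[
\sigma\int\chi|u|^2\le\sigma\int\chi|p|^2+\int_{\{0<\om b<1\}}|b'||X|^2+\frac C\om\to0,
\]
and the claim follows.

By \eqref{rot}, $z^\pm$ is bounded in $H^1(x_1,x_2)$. Along a subsequence it converges uniformly, and by the Riemann--Lebesgue lemma the limit solves $z'=\nu\mathsf Jz$. The first component of the limit vanishes at $x_1$ and $x_2$, because these points lie in $\Sigma\cap\{b=0\}$. Since $\sin\nu(x_2-x_1)\ne0$, the limit is zero. In particular $Z(x_1)\to0$.

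For $x>x_1$ outside $\Sigma$, apply \eqref{duX} from the nearest point of $\Sigma$ to the left of $x$, at which $b=0$. We get $|X(x)|\le o(1)+\beta\int_{x_1}^x|Z|$, uniformly in $x$. Together with \eqref{duZ} and $X\to0$ in $L^2(\Sigma)$, this gives
\[
|Z(x)|\le o(1)+2\beta^2\int_{x_1}^x|Z|,\qquad x_1\le x\le1.
\]
By Gronwall's inequality, $Z\to0$ uniformly on $[x_1,1]$, and hence $Y\to0$ in $L^2(x_1,1)$. The same argument applies to the left of $x_1$. This contradicts $\|Y\|=1$, so Lemma \ref{abstract}(i) gives exponential stability.

\emph{Necessity.} Suppose that all gaps, if there are any, have lengths in $(2\pi/\beta)\mathbb N$, and that $\cN$ is bounded. Then $(-1,1)\setminus\Sigma$ has finitely many components. Put
\[
\vartheta(x)=\nu\int_{\min\Sigma}^x\mathbf 1_{[-1,1]\setminus\Sigma}(s)\,ds,\qquad\mathbf e=(-\sin\vartheta,\cos\vartheta).
\]
Then $\mathbf e'=\nu\mathsf J\mathbf e$ outside $\Sigma$, while $\mathbf e=(0,\pm1)$ on each component of $\Sigma$. For $\om\in(\pi/\sigma)\mathbb N$, define $\tilde Y\in V$ by
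\[
(\tilde u,\tilde y)=\ii\sin(\om\sigma x)\,\mathbf e,\qquad(\tilde p,\tilde q)=\cos(\om\sigma x)\,\mathbf e,
\]
and let $L_{\ii\om}Y=(0,\tilde u,0,\tilde y)$. By Lemma \ref{red}(iii), $\|Y\|$ and $\delta$ are bounded as $\om\to\infty$. Computing $L_{\ii\om}\tilde Y$ and using \eqref{recip}, we find
\begin{equation}\label{final}
\begin{aligned}
1={}&\frac\beta4\int_{(-1,1)\setminus\Sigma}\mathsf S\mathbf e\cdot\big(e^{2\ii\om\sigma x}z^++e^{-2\ii\om\sigma x}z^-\big)dx\\
&+\int_\Sigma\cos\vartheta\,\big(\ii\beta_1p\sin\om\sigma x+\beta_2u\cos\om\sigma x\big)dx .
\end{aligned}
\end{equation}
The first integral is $O(1/\om)$, because $z^\pm$ is bounded in $H^1$ on each component, by \eqref{rot}. For the second integral, Lemma \ref{local} and Fubini's theorem give
\[
\int_{\Sigma\cap\{b=0\}}|X|^2dx\le C\eta_\om(\delta^2+\|f\|^2)\to0 .
\]
It remains to treat the open set $O=\{x\in(-1,1):b(x)>0\}$. Let $\chi\in C_c^\infty(O)$. Since $\om|m|\le1/b$, the derivative $u'$ is bounded in $L^2(\supp\chi)$. Hence $\int\chi ue^{\pm\ii\om\sigma x}dx=O(1/\om)$. Integrating by parts and using $p'=\ii\om\sigma u+f_2$, we also get
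\[
\int\chi pe^{\pm\ii\om\sigma x}dx=\mp\int\chi ue^{\pm\ii\om\sigma x}dx+O(1/\om)\to0 .
\]
As $\|X\|$ is bounded, $e^{\pm\ii\om\sigma x}X\to0$ weakly in $L^2(O)$. So the right side of \eqref{final} tends to zero, a contradiction.
\end{proof}

\section{Conclusion}

With one Kelvin--Voigt damping, equality of the wave speeds is necessary for exponential decay, but every subexponential rate can be reached without it. The table summarizes the results for system \eqref{system}. In its first four rows, rates refer to data in $D(\cA)$.

\begin{center}\small
\begin{tabular}{|c|p{4.3cm}|p{8cm}|}
\hline
speeds&coefficient&decay\\ \hline
$\cd<\cu$&bounded, or continuous&$e^{-r(t)}$ is attainable if and only if $r(t)=o(t)$\\ \hline
$\cd<\cu$&$C^{0,\alpha}$, $0<\alpha<1$&every polynomial order below $\frac{2+\alpha}{3\alpha}$ is attainable\\ \hline
$\cd\ne\cu$&$C^{0,\alpha}$, $0<\alpha\le1$, zero near the ends&the polynomial order is at most $1/\alpha$\\ \hline
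$\cd>\cu$&bounded&$e^{-t^s}$ fails for some $s<1$ depending on $D$\\ \hline
$\cd=\cu$&satisfies \eqref{H2}&exponentially stable if and only if some gap has length outside $2\pi\sqrt{\kappa_2/\kappa_1}\,\mathbb N$\\ \hline
\end{tabular}
\end{center}

Three questions remain open. For $\cd<\cu$ and compactly supported $\alpha$-H\"older coefficients, the supremum of the attainable orders lies between $\frac{2+\alpha}{3\alpha}$ and $\frac1\alpha$, and we do not know its value. For $\cd>\cu$, we do not know whether arbitrarily high polynomial orders are attainable. Finally, the construction uses the exact fraction \eqref{theta} and arbitrarily thin layers, and it would be useful to quantify the decay when both are realized only approximately.

\end{document}
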